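\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[left=2cm,right=2cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\Var{\mathbf{Var}}
\def\ccX{\mathcal{X}}
\def\va{\varepsilon}

\title{\bf A Short Proof of Exponential Concentration for Additive Functionals of Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Bernstein type inequality of Adamczak and Bednorz for unbounded additive functionals of geometrically ergodic Markov chains. Regeneration is replaced by two Poisson equations and a one-step bound on the Laplace transform. The constants are explicit, and the argument also covers chains which are not strongly aperiodic.
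\\
AMS subject classifications: Primary 60E15, 60J05, secondary 60G42\\
Keywords: Markov chains, Bernstein's inequality, Poisson equation, drift criteria
\end{abstract}

\section{Introduction}

The subject of this note is the tail behaviour of sums
\[
g(X_0)+\ldots+g(X_{n-1}),
\]
where $(X_i)_{i\ge0}$ is a geometrically ergodic Markov chain and the function $g$ may be unbounded. The model for the estimates we seek is the following classical fact.

\medskip
\noindent{\bf Bernstein's inequality} {\it If $\E\xi=0$ and $|\xi|\le B$, then
\begin{equation}\label{eq:bern}
\E e^{\theta\xi}\le\exp\Big(\frac{\theta^2\E\xi^2}{2(1-\theta B/3)}\Big)\qquad\mbox{for }0\le\theta<3/B.
\end{equation}
Consequently, a sum of $n$ independent copies of $\xi$ exceeds $t>0$ in absolute value with probability at most $2\exp(-t^2/(2n\E\xi^2+2Bt/3))$.}
\medskip

\noindent We will need only \eqref{eq:bern}, which follows by expanding the exponential and using $k!\ge2\cdot3^{k-2}$.

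For a Markov chain the role of $\E\xi^2$ should be played by the variance in the central limit theorem. Adamczak and Bednorz \cite{AB}, building on \cite{Ad}, obtained such an inequality by the regeneration method. Our aim is to prove it by a direct martingale argument.

Let $(X_i)_{i\ge 0}$ be a Markov chain on a measurable space $\ccX$, with transition kernel $P$ and invariant probability measure $\pi$. We write $\P_x$ and $\P_\pi$ for its law when started from $x$ and from $\pi$. We assume that for some set $C$, probability measure $\nu$, integer $m\ge1$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:small}
P^m(x,\cdot)\ge\delta\nu(\cdot),\qquad x\in C,
\end{equation}
and that for some $V\colon\ccX\to[1,\infty)$, $\lambda\in(0,1)$ and $b\ge0$,
\begin{equation}\label{eq:drift}
PV\le(1-\lambda)V+b1_C.
\end{equation}
The function $g$ will satisfy
\begin{equation}\label{eq:growth}
|g|\le\kappa(\log V)^s
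\end{equation}
with $\kappa>0$ and $s\ge0$ (for $s=0$ this means $|g|\le\kappa$). Put
\[
\alpha=\frac1{s+1},\qquad S_n=\sum_{i=0}^{n-1}g(X_i)-n\pi g,\qquad \sigma^2=\lim_{n\to\infty}\frac{\Var_\pi S_n}{n}.
\]
The existence of the limit will be checked below. The main theorem of \cite{AB} reads as follows.

\begin{theo}[Adamczak--Bednorz]\label{thm:AB}
Let the chain be Harris recurrent and aperiodic, and let \eqref{eq:small}--\eqref{eq:growth} hold with $m=1$. Then
\begin{equation}\label{eq:cov}
\sigma^2=\Var_\pi g(X_0)+2\sum_{i=1}^\infty{\rm Cov}_\pi(g(X_0),g(X_i)),
\end{equation}
and for all $x\in\ccX$, $n\ge1$, $\eta\in(0,1]$ and $t>0$,
\begin{align*}
\P_x(|S_n|>t)\le{}&2\exp\Big(-\frac{(\eta t)^\alpha}{A_1^\alpha}\Big)+C_0\exp\Big(-\frac{(\eta t)^\alpha}{A_2^\alpha}\Big)+e^8\exp\Big(-\frac{(\eta t)^\alpha}{A_3^\alpha}\Big)\\
&+2^{1+\eta/(2+\eta)}\exp\Big(-\frac{t^2}{2\big((1+\eta)n\sigma^2+A_4\log^{1/\alpha}(n\vee e)\,t\big)}\Big).
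\end{align*}
The constants are explicit in terms of $\delta,V,\alpha,\lambda,b,\kappa$. The starting point enters only $A_1$, through $V(x)$, and $\eta$ enters only $A_4$, which is $O(1/\eta)$.
\end{theo}

We will deduce it from a more precise statement, in which no recurrence or aperiodicity assumption is added to \eqref{eq:small}--\eqref{eq:growth}.

\begin{theo}\label{thm:main}
Let \eqref{eq:small}--\eqref{eq:growth} hold with $m=1$. Then for all $x\in\ccX$, $n\ge1$ and $t,y>0$,
\begin{equation}\label{eq:main}
\P_x(|S_n|>t+y)\le2\exp\Big(-\frac{t^2}{2(n\sigma^2+Mt)}\Big)+V(x)\exp\Big(-\frac{y^\alpha}{A^\alpha}\Big),
\end{equation}
where
\[
A=\frac{2\cdot4^{s+1}\kappa}{\lambda},\qquad M=\frac{120\,\kappa\,(2\ell)^{s+1}}{\lambda\delta},\qquad \ell=2(s+1)+2\log(1+b)+4\log n.
\]
For $m>1$ the same is true with $\delta/(em)$ in place of $\delta$.
\end{theo}

\paragraph{Remarks}

1. Theorem \ref{thm:main} gives the inequality of Theorem \ref{thm:AB} without the second and third terms, with the factor $2$ in front of the last term, and with
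\begin{equation}\label{eq:constants}
A_1=\frac{8\kappa}{\lambda}\big(4\log_2(2V(x))\big)^{s+1},\qquad
A_4=\frac{170\,\kappa}{\lambda\delta}\big(4(s+3+\log(1+b))\big)^{s+1}.
\end{equation}
In particular $A_4$ does not depend on $\eta$. These formulas differ from those in Section 5 of \cite{AB}. Up to factors depending only on $s$, the drift bounds given there for $A_1$ and $A_4$ are at least
\[
\frac{\kappa}{\Lambda}\Big(\frac{\log(1+b+V(x))}{\delta}\Big)^{s+1}\quad\mbox{and}\quad
\frac{\kappa}{\Lambda}\Big(\frac{\log(2+b)}{\delta}\Big)^{s+1},\qquad\mbox{where }\Lambda=\log\frac1{1-\lambda}.
\]
Thus for $\lambda\le1/2$ the constants \eqref{eq:constants} are of no larger order, and they depend on $\delta$ more mildly. We do not track the gain of $\Lambda$ over $\lambda$ when $\lambda$ is close to $1$.

2. The proof in \cite{AB} constructs the split chain, compares Orlicz norms of its excursions with those of the original chain, and estimates the latter from the drift. It then needs an occupation formula for the last block, an inequality for randomly stopped sums of unbounded independent variables, and a deviation bound for the number of regenerations. None of these steps appears here.

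Instead we cut $g$ off outside the set $\{\log V\le\ell\}$. For centered functions vanishing outside this set, the Poisson equation has a solution which is bounded on the whole space. We use this twice, first to pass to a martingale with bounded increments and then to control its conditional variance. H\"older's inequality, applied to a single step of the chain, combines the two solutions into the first term of \eqref{eq:main}. The second term comes directly from \eqref{eq:drift}.

3. Several ingredients are known. The martingale approximation goes back to Gordin and Lif\v{s}ic \cite{GL}, and Glynn and Ormoneit \cite{GO} used it to prove a Hoeffding inequality. Lemma \ref{le:poisson} is a version of the bound of Glynn and Meyn \cite{GM} (see also \cite{GLL}), proved with Nummelin's potential kernel \cite{Num}. Taking concave functions of $V$ is a standard device, see e.g.\ \cite{DFMS}, and the supermartingale in Lemma \ref{le:large} is of Donsker--Varadhan type \cite{DV}. Proposition \ref{prop:tool} combines the idea of Khas'minskii's lemma \cite{Kh} with the usual separation of an exponential martingale from its compensator by H\"older's inequality, which also occurs in \cite{AB}.

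The work closest in method is that of Durmus, Moulines, Naumov, Samsonov and Sheshukova \cite{DMNSS}. They also treat the conditional variance by a further martingale decomposition, and the factorization \eqref{eq:factor} serves the same purpose there. Their recursion on moments gives a non-optimal constant in front of $\sigma$ and a remainder of order $n^{1/4}$, so it does not yield Theorem \ref{thm:AB}.

4. The case $m>1$ was posed as a problem in \cite{AB}. Lema\'nczyk \cite{Lem} solved it by regeneration, with $30n\sigma^2$ or more in place of $2n\sigma^2$. Theorem \ref{thm:main} gives the Gaussian constant. The cumulant method of \cite{DMNS} also allows $m>1$, but has the exponent $1/(s+3)$ instead of $\alpha$ and constants involving a lower bound on the variance. The short proofs in \cite{HL,Zhu} assume an iterated Poincar\'e inequality or a related resolvent bound, and replace $\sigma^2$ by a variance proxy.

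5. The paper \cite{AB} also contains inequalities for empirical processes and inequalities stated in terms of Orlicz norms of excursions. We do not reprove those results.

\medskip
Section \ref{sec:prelim} recalls the martingale approximation, and Section \ref{sec:drift} draws two consequences from the drift condition. The martingale inequality is proved in Section \ref{sec:tool} and the theorems in Section \ref{sec:proofs}. We assume $m=1$ until Section \ref{sec:m}.

\section{Notation and preliminaries}\label{sec:prelim}

All sets and functions are measurable. Iterating \eqref{eq:drift} gives
\begin{equation}\label{eq:iter}
P^kV\le(1-\lambda)^kV+b/\lambda.
\end{equation}
For $c>0$ we have $\pi(V\wedge c)=\pi P^k(V\wedge c)\le\pi((P^kV)\wedge c)$. Letting $k\to\infty$ and then $c\to\infty$, we get
\begin{equation}\label{eq:piV}
1\le\pi V\le b/\lambda.
\end{equation}
Integrating \eqref{eq:drift} now shows that $\pi(C)>0$. Hence $\nu V<\infty$ by \eqref{eq:small} and \eqref{eq:iter}.

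Suppose that $h$ solves the Poisson equation $h-Ph=\varphi-\pi\varphi$. Then
\begin{equation}\label{eq:decomp}
\sum_{i=0}^{n-1}(\varphi(X_i)-\pi\varphi)=Z_n(h)+h(X_0)-h(X_n),\quad\mbox{where}\quad Z_n(h)=\sum_{i=1}^n\big(h(X_i)-Ph(X_{i-1})\big).
\end{equation}
If $h\in L^2(\pi)$, then under $\P_\pi$ the increments of the martingale $Z_n(h)$ are orthogonal and identically distributed, while $h(X_0)-h(X_n)$ is bounded in $L^2$. Therefore
\begin{equation}\label{eq:sigma}
\sigma(\varphi)^2:=\lim_{n\to\infty}\frac1n\Var_\pi\Big(\sum_{i=0}^{n-1}\varphi(X_i)\Big)=\pi\big(h^2-(Ph)^2\big)\le\pi(h^2).
\end{equation}
Being a limit of seminorms, $\sigma(\cdot)$ satisfies the triangle inequality.

\section{Consequences of the drift condition}\label{sec:drift}

In this section $\ell\ge2$ is arbitrary, and
\[
a=e^\ell,\qquad G=\{V\le a\},\qquad T=\frac{5\ell}{\lambda\delta}.
\]

\subsection{The Poisson equation}

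\begin{lema}\label{le:poisson}
Let $\psi\colon[0,\infty)\to[0,\infty)$ be concave and nondecreasing, and put $\Delta=\psi(V)-\psi((1-\lambda)V)$. If $|\varphi|\le\Delta$ and $\pi\varphi=0$, then the equation $h-Ph=\varphi$ has a solution with
\[
|h|\le W:=\psi(V)+\psi(b)/\delta.
\]
\end{lema}

\begin{proof}
By concavity, $W$ is bounded by a multiple of $V$, so it is integrable with respect to $\pi$, $\nu$ and $P(x,\cdot)$. Jensen's inequality, \eqref{eq:drift} and the subadditivity of $\psi$ give $P\psi(V)\le\psi(V)-\Delta+\psi(b)1_C$. Since $\delta\nu(W)\ge\psi(b)$, it follows that
\begin{equation}\label{eq:super}
W-PW+\delta\nu(W)1_C\ge\Delta.
\end{equation}
The kernel $K(x,\cdot)=P(x,\cdot)-\delta1_C(x)\nu$ is nonnegative by \eqref{eq:small}, and \eqref{eq:super} says that $\Delta\le W-KW$. Thus $\sum_{k\ge0}K^k\Delta\le W$. Hence $h=\sum_{k\ge0}K^k\varphi$ converges absolutely, $|h|\le W$ and $h-Kh=\varphi$, that is,
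\begin{equation}\label{eq:almost}
h-Ph+\delta\nu(h)1_C=\varphi.
\end{equation}
Integrating with respect to $\pi$ gives $\nu(h)\pi(C)=0$, so $\nu(h)=0$.
\end{proof}

\begin{coro}\label{cor:poisson}
Let $\pi\varphi=0$.
\begin{itemize}
\item[(i)] If $|\varphi|\le\sqrt V$, then $h-Ph=\varphi$ has a solution in $L^2(\pi)$, and $\sigma(\varphi)\le\frac{4}{\lambda\delta}\sqrt{b/\lambda}$.
\item[(ii)] If $|\varphi|\le1_G$, then $h-Ph=\varphi$ has a solution with $|h|\le T$ on all of $\ccX$.
\end{itemize}
\end{coro}

\begin{proof}
For (i) take $\psi(t)=\frac2\lambda\sqrt t$. Then $\Delta\ge\sqrt V$ and $W=\frac2\lambda(\sqrt V+\sqrt b/\delta)$, so the claim follows from \eqref{eq:piV} and \eqref{eq:sigma}.

For (ii) take $\psi(t)=\frac2\lambda\log(1+(t\wedge a))$. On $G$ we have
\[
\Delta=-\frac2\lambda\log\Big(1-\frac{\lambda V}{1+V}\Big)\ge\frac{2V}{1+V}\ge1,
\]
and everywhere $\Delta\ge 0$ and $W\le\frac4{\lambda\delta}\log(1+a)\le T$.
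\end{proof}

Part (i) applies to a multiple of $g-\pi g$, so the limit $\sigma^2=\sigma(g)^2$ exists.

\subsection{Large values of the drift function}

\begin{lema}\label{le:large}
If $a\ge4nb$ and $z>0$, then with $\P_x$-probability at least $1-V(x)e^{-z}$,
\[
R_n:=\sum_{i=0}^{n-1}(\log V(X_i))^s1_{G^c}(X_i)\le\frac1\lambda\max(2\ell,4z)^{s+1}.
\]
\end{lema}

\begin{proof}
By \eqref{eq:drift},
\[
\frac{P(a+V)}{a+V}\le1+\frac ba-\frac{\lambda V}{a+V}\le\exp\Big(\frac1{4n}-\frac\lambda21_{G^c}\Big).
\]
Let $N_k=\sum_{i<k}1_{G^c}(X_i)$. Then $Y_k=(a+V(X_k))\exp(\frac\lambda2N_k-\frac k{4n})$ is a nonnegative supermartingale with $Y_0\le2aV(x)$. By the maximal inequality, $\sup_kY_k\le2ae^z$ with probability at least $1-V(x)e^{-z}$. Put $q=\max(\ell,2z)$. On this event, for all $k\le n$,
\[
\log(a+V(X_k))+\tfrac\lambda2N_k\le\ell+z+1\le\ell+q.
\]
Thus $N_n\le2q/\lambda$ and $\log V(X_k)\le2q$ for $k\le n$, whence $R_n\le(2q)^{s+1}/\lambda$.
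\end{proof}

\section{The main tool. An exponential inequality for the martingale}\label{sec:tool}

If the conditional variances of the increments of $Z_n(h)$ were at most $\beta$, we could simply iterate \eqref{eq:bern}. The next proposition shows that it is enough to have this bound up to a term of the form $w-Pw$.

\begin{prop}\label{prop:tool}
Let $B>0$, $\beta\ge0$, and let the functions $h,w$ satisfy $|h|\le B/2$, $0\le w\le B^2$ and
\begin{equation}\label{eq:var}
v:=P(h^2)-(Ph)^2\le\beta+w-Pw.
\end{equation}
Then for all $x\in\ccX$ and $u>0$,
\[
\P_x\Big(|Z_n(h)|>\sqrt{2(n\beta+B^2)u}+2Bu\Big)\le2e^{-u}.
\]
\end{prop}

\begin{proof}
Write $Z_n=Z_n(h)$. Fix $0<\theta<1/(2B)$ and set
\[
\va=\theta B,\qquad\gamma=\frac{\theta^2}{2-4\va},\qquad U=\Big(1+\frac{\gamma w}{\va}\Big)^{\va},
\]
so that $1\le U\le e^{\gamma B^2}$. We claim that for every $x$,
\begin{equation}\label{eq:step}
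\E_x\big(e^{\theta Z_1}U(X_1)\big)\le e^{\gamma\beta}U(x).
\end{equation}
By H\"older's inequality the left hand side is at most
\[
\big(\E_xe^{\theta Z_1/(1-\va)}\big)^{1-\va}\Big(1+\frac{\gamma Pw(x)}{\va}\Big)^\va.
\]
The variable $Z_1$ is centered, bounded by $B$ and has variance $v(x)$. By \eqref{eq:bern} the first factor is therefore at most
\[
\exp\Big(\frac{\theta^2v(x)}{2-8\va/3}\Big)\le\exp\Big(\frac{\theta^2v(x)}{2-3\va}\Big).
\]
For the second factor we use $1+t\le e^t$, then \eqref{eq:var} and $1/\gamma+B^2/\va=(2-3\va)/\theta^2$:
\[
\Big(1+\frac{\gamma Pw}{\va}\Big)^\va\le U\exp\Big(\frac{Pw-w}{1/\gamma+w/\va}\Big)\le U\exp\Big(\gamma\beta-\frac{\theta^2v}{2-3\va}\Big).
\]
The terms containing $v$ cancel, which proves \eqref{eq:step}.

Put $\Sigma=n\beta+B^2$. Iterating \eqref{eq:step} by the Markov property, we get
\[
\E_xe^{\theta Z_n}\le\E_x\big(e^{\theta Z_n}U(X_n)\big)\le e^{n\gamma\beta}U(x)\le e^{\gamma\Sigma}.
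\]
Hence $\P_x(Z_n>(u+\gamma\Sigma)/\theta)\le e^{-u}$. For $1/\theta=2B+\sqrt{\Sigma/(2u)}$ the threshold equals $\sqrt{2\Sigma u}+2Bu$. The same argument applies to $-h$.
\end{proof}

\section{Exponential concentration for additive functionals}\label{sec:proofs}

\subsection{The case $m=1$}

\begin{proof}[Proof of Theorem \ref{thm:main} for $m=1$]
By homogeneity we may take $\kappa=1$. We use the notation of Section \ref{sec:drift} with $\ell$ as in the theorem, so that $a\ge4n^4(1+b)^2\ge4nb$. Put
\[
F=2\ell^s,\qquad H=FT=\frac{10\,\ell^{s+1}}{\lambda\delta}.
\]
The main part of the proof is to show that for $u\ge1/2$,
\begin{equation}\label{eq:goal}
\P_x\big(|S_n|>\sqrt{2n\sigma^2u}+22Hu+2R_n\big)\le2e^{-u}.
\end{equation}
Since $(\log t)^s/\sqrt t$ decreases for $\log t\ge2s$, we have
\begin{equation}\label{eq:log}
(\log V)^s\le\ell^s\sqrt{V/a}\le\ell^sV/a\qquad\mbox{on }G^c.
\end{equation}
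In particular $|g|\le\ell^s(1+V/a)$. If $n\lambda<1$, this and \eqref{eq:piV} give $|S_n|\le R_n+n\ell^s+n\pi|g|\le R_n+3\ell^s/\lambda$, so \eqref{eq:goal} is trivial. Assume then that $n\lambda\ge1$, in which case
\begin{equation}\label{eq:a}
\pi V\le\frac b\lambda\le\frac{\sqrt a}{2n},\qquad\pi(G^c)\le\frac{\pi V}a\le\frac1{2n}.
\end{equation}

\smallskip\noindent{\it Truncation.} Let $c=\pi(g1_G)/\pi(G)$, $f=(g-c)1_G$ and $r=(g-c)1_{G^c}$. Then $|c|\le\ell^s$ and
\[
g-\pi g=f+r-\pi r,\qquad\pi f=0,\qquad|f|\le F1_G,\qquad|r|\le2(\log V)^s1_{G^c}.
\]
By \eqref{eq:log} and \eqref{eq:a}, $|\pi r|\le F\pi V/a\le F/(n\sqrt a)$, and so $|r-\pi r|\le2F\sqrt{V/a}$. Corollary \ref{cor:poisson}(i) now shows that the truncation has little effect on the variance:
\begin{equation}\label{eq:compare}
\sigma(f)\le\sigma+\sigma(r)\le\sigma+\frac{8F}{\lambda\delta}\sqrt{\frac b{\lambda a}}\le\sigma+\frac Hn.
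\end{equation}
In the last step we used $\sqrt{b/\lambda}\le b/\lambda$ and \eqref{eq:a}.

\smallskip\noindent{\it The first Poisson equation.} By Corollary \ref{cor:poisson}(ii) there is a function $h$ with $h-Ph=f$ and $|h|\le H$. From \eqref{eq:decomp} and $n|\pi r|\le F\le H$ we get
\begin{equation}\label{eq:reduce}
|S_n|\le|Z_n(h)|+3H+2R_n.
\end{equation}

\smallskip\noindent{\it The second Poisson equation.} The function
\begin{equation}\label{eq:factor}
\varphi:=h^2-(Ph)^2=f\cdot(h+Ph)
\end{equation}
again vanishes outside $G$. More precisely $|\varphi|\le2FH1_G$, and $\pi\varphi=\sigma(f)^2$ by \eqref{eq:sigma}. Thus $\beta:=\sigma(f)^2/\pi(G)$ lies in $[0,2FH]$. By Corollary \ref{cor:poisson}(ii) there is a function $h_2$ with
\[
h_2-Ph_2=\varphi-\beta1_G,\qquad|h_2|\le4FHT=4H^2.
\]
The function $w=h_2-h^2+5H^2$ takes values in $[0,9H^2]$ and satisfies
\[
w-Pw=P(h^2)-(Ph)^2-\beta1_G.
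\]
Hence Proposition \ref{prop:tool} applies with $B=3H$. By \eqref{eq:a},
\[
n\beta=n\sigma(f)^2+n\pi(G^c)\beta\le n\sigma(f)^2+H^2,
\]
so \eqref{eq:compare} gives $\sqrt{n\beta+B^2}\le\sqrt n\,\sigma+5H$. Therefore, with probability at least $1-2e^{-u}$,
\[
|Z_n(h)|\le\sqrt{2n\sigma^2u}+5H\sqrt{2u}+6Hu.
\]
Together with \eqref{eq:reduce} and $1\le\sqrt{2u}\le2u$, this proves \eqref{eq:goal}.

\smallskip\noindent{\it Conclusion.} Take $u=t^2/(2(n\sigma^2+Mt))$ and $z=(y/A)^\alpha$. We may assume that $u\ge1/2$, since otherwise $2e^{-u}>1$. By Lemma \ref{le:large}, $2R_n\le\frac2\lambda(2\ell)^{s+1}+y$ with probability at least $1-V(x)e^{-z}$. Moreover $22Hu+\frac2\lambda(2\ell)^{s+1}\le Mu$. Put $\rho=Mt/(n\sigma^2+Mt)$. By \eqref{eq:goal}, outside an event of probability at most $2e^{-u}+V(x)e^{-z}$,
\[
|S_n|\le\sqrt{2n\sigma^2u}+Mu+y=t\big(\sqrt{1-\rho}+\rho/2\big)+y\le t+y.\qedhere
\]
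\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AB}]
For $\eta\in(0,1]$ we have $t/\sqrt{1+\eta}+\eta t/4\le t$. Thus \eqref{eq:main} gives
\[
\P_x(|S_n|>t)\le2\exp\Big(-\frac{t^2}{2((1+\eta)n\sigma^2+\sqrt2Mt)}\Big)+\min(1,p),\qquad p=V(x)\exp\Big(-\frac{(\eta t)^\alpha}{(4A)^\alpha}\Big).
\]
Let $A_1,A_4$ be as in \eqref{eq:constants}. Then $\sqrt2M\le A_4\log^{1/\alpha}(n\vee e)$. Also $A_1=4Aj^{1/\alpha}$ with $j=\log_2(2V(x))\ge1$, so
\[
\min(1,p)\le p^{1/j}\le2\exp\Big(-\frac{(\eta t)^\alpha}{A_1^\alpha}\Big).
\]
This proves the inequality.

It remains to verify the standard formula \eqref{eq:cov}. For an aperiodic Harris recurrent chain with invariant probability $\pi$ one has $\|P^k(x,\cdot)-\pi\|_{TV}\to0$ for every $x$ \cite[Theorem 13.3.3]{MT}. Hence $P^kh\to\pi h$ in $L^2(\pi)$, first for bounded $h$ and then, by approximation, for all $h\in L^2(\pi)$. Let $h\in L^2(\pi)$ solve $h-Ph=\bar g:=g-\pi g$. Then
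\[
\sum_{i=1}^k\pi(\bar gP^i\bar g)=\pi\big(\bar g(Ph-P^{k+1}h)\big)\to\pi(\bar gPh).
\]
Since $h^2-(Ph)^2=\bar g^2+2\bar gPh$, formula \eqref{eq:cov} follows from \eqref{eq:sigma}.
\end{proof}

\subsection{The case $m>1$}\label{sec:m}

This section is not needed for Theorem \ref{thm:AB}. The assumption $m=1$ was used only in Lemma \ref{le:poisson}. To complete the proof of Theorem \ref{thm:main}, it is therefore enough to prove that lemma for $m>1$ with $\delta'=\delta/(em)$ in place of $\delta$.

Let $J=\sum_{j\ge0}(1-1/m)^jP^j$. By \eqref{eq:iter}, on the space of functions bounded by a multiple of $V$ this series converges and is the inverse of $I-(1-1/m)P$. The kernel $Q=JP/m$ satisfies $I-Q=J(I-P)$. Discarding the terms with $j<m-1$ gives
\[
Q\ge\frac1m\Big(1-\frac1m\Big)^{m-1}JP^m\ge\frac1{em}JP^m.
\]
So by \eqref{eq:small} the kernel $K(x,\cdot)=Q(x,\cdot)-\delta'(J1_C)(x)\,\nu$ is nonnegative, and for every $f$ in our space
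\[
f-Kf=J\big(f-Pf+\delta'\nu(f)1_C\big).
\]
Inequality \eqref{eq:super} holds with $\delta'$ and $W=\psi(V)+\psi(b)/\delta'$. Applying $J$ to it yields $J\Delta\le W-KW$. Hence $h=\sum_{k\ge0}K^kJ\varphi$ satisfies $|h|\le W$ and $h-Kh=J\varphi$. Cancelling $J$, we obtain \eqref{eq:almost} with $\delta'$, and integration with respect to $\pi$ again gives $\nu(h)=0$.\qed

\end{document}
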